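# One Knapsack Cut for the Boolean Quadric Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many knapsack specific cuts must be added to the boolean quadric polytope to approximate the quadratic knapsack problem. The cuts may depend on the weights but not on the costs. For nonnegative costs that vanish on pairs of items which do not fit together, one explicit cut yields a bound within a factor of 3 of the optimum. In the worst case, beating 3 by a constant takes $\Omega(n^{3/2}/\log^{5/2}n)$ cuts, and beating $3/2$ takes $2^{\Omega(\sqrt n)}$. For such costs of fixed degree $d\ge2$, one cut over the multilinear polytope yields the factor $d+1$, which is again best possible.

**Key words:** Quadratic knapsack problem, boolean quadric polytope, cutting planes, semidefinite programming, integrality gap.

## 1 Introduction

Relaxations of the quadratic knapsack problem usually have two parts. A generic part describes the products of 0/1 variables, and a specific part describes the knapsack constraint. Helmberg, Rendl and Weismantel [7] compare several choices for the specific part. They stress that the number of constraints governs the running time, and they report that their final relaxations contain many triangle inequalities but few knapsack cuts. This suggests a question. *If the generic part were perfect, how many knapsack cuts would be needed?* For an equation $a^tx=b$ one cut is exact, since $(a^tx-b)^2\le0$ defines a face. For an inequality it is not clear that few cuts give any bounded ratio.

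Let $N=\{1,\dots,n\}$ be a set of items with positive weights $a_i$ below the capacity. We scale the capacity to 1 and identify $X\subseteq N$ with its incidence vector $x$. For a symmetric cost matrix $C$ we consider

$$\text{(QK)}\qquad z=\max\{c(X):a(X)\le1\},\qquad c(X)=x^tCx .$$

A set is *feasible* if $a(X)\le1$, and an infeasible pair is a *conflict*. We call $C$ *admissible* if its entries are nonnegative and vanish on conflicts. The second condition is only preprocessing, because these entries do not affect (QK).

The boolean quadric polytope [11] is $\mathrm{BQP}=\operatorname{conv}\{xx^t:x\in\{0,1\}^n\}$. Let $\mathcal Q$ be the convex hull of its feasible vertices. A *cut* is any linear inequality valid for $\mathcal Q$. The *gap* of a relaxation $\mathcal R\supseteq\mathcal Q$ is the supremum of $\max_{Y\in\mathcal R}\operatorname{tr}(CY)/z$ over admissible $C\ne0$. Thus the cuts are fixed before the costs.

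We show that BQP with one explicit cut has gap at most 3. Multiplying the knapsack constraint with all $x_i$ and all $1-x_i$ does not improve this worst case. Neither does any other family of $o(n^{3/2}/\log^{5/2}n)$ cuts. The diagonal and square representations of [7], in contrast, can leave a gap of order $n$.

Optimizing over BQP is NP-hard, so this is not an approximation algorithm. It locates the source of large gaps: once our cut is present, every point whose value exceeds $3z$ violates a generic inequality. For tractable semidefinite relaxations with nonnegative entries we prove that the cut replaces all $2n$ product inequalities at the loss of a constant factor.

The product inequalities go back to [9, 3]. If no item exceeds half the capacity, our cut is an inequality that occurs inside the proof of Lemma 2.4 of [7]. Earlier gap results concern other settings. Polynomial gaps for hierarchies are known already for unit weights [5], and approximation algorithms are studied in [12]. For linear costs, the factor 2 of the linear relaxation survives many rounds of the Sherali–Adams hierarchy [8]. Faenza and Sanità [6] show that a factor close to 1 needs superpolynomially many inequalities in $x$. Their argument does not cover inequalities in the products, which we allow. By duality, our upper bound concerns fractional coverings of pairs of items by bins, whose integral version is treated in [1, 4]. Deleting one item at a time is a standard device for dense subgraphs [2].

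Section 2 defines the cut and proves the factor 3. Section 3 turns to semidefinite relaxations. Section 4 contains the lower bounds on the number of cuts, and Section 5 treats costs of higher degree.

## 2 A Single Cut

### Choice of the Multipliers.

Let $y$ be the diagonal of $Y$ and put $\sigma_i(Y)=\sum_ja_jy_{ij}-y_i$. The products of the knapsack constraint with $x_i$ and $1-x_i$ read

$$\sigma_i(Y)\le0, \tag{1}$$

$$1-a^ty+\sigma_i(Y)\ge0. \tag{2}$$

An item is *light* if $a_i\le\frac12$ and *heavy* otherwise. Define

$$\Lambda(t)=\begin{cases}8t,&0\le t\le\frac12,\\[2pt] \dfrac2{1-t},&\frac12\le t<1,\end{cases}\qquad \lambda_i=\Lambda(a_i),\qquad \ell_i=\lambda_i(1-a_i).$$

The function $\Lambda$ is convex. We have $\ell_i=8a_i(1-a_i)\ge4a_i$ for light items and $\ell_i=2$ for heavy items. Our cut is the following combination of the inequalities (1):

$$\sum_{i\in N}\lambda_i\,\sigma_i(Y)\le0. \tag{3}$$

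Without heavy items it is $a^tYa\le a^ty$. We write $\lambda(X)$ and $\ell(X)$ for sums over $X$, and set

$$q(X)=3+\lambda(X)\,(a(X)-1). \tag{4}$$

Then (3) is the linearization of $q\le3$.

We will often use the following observation. If $p$ is a multilinear polynomial of degree at most $d$ with nonnegative coefficients and $|X|=s$, then

$$\sum_{i\in X}p(X-i)\ge(s-d)\,p(X). \tag{5}$$

Indeed, a monomial of degree $k$ is counted $s-k$ times. Equality holds if $p$ is homogeneous of degree $d$.

**Lemma 2.1** *Let $X\subseteq N$ and $s=|X|$.*

(a) *If $X$ is feasible, then $1\le q(X)\le3$.*

(b) $\sum_{i\in X}q(X-i)=(s-2)q(X)+6-\ell(X)$.

(c) *Suppose that $X\neq\emptyset$ and all sets $X-i$, $i\in X$, are infeasible. Then $\ell(X)\ge6$, unless $X$ consists of two heavy items and a feasible set of light items.*

**Proof.** Put $W=a(X)$.

(a) The case $W=1$ is clear. Since $\Lambda$ is convex and $\Lambda(0)=0$, it is superadditive. For $W<1$ we get $\lambda(X)(1-W)\le\Lambda(W)(1-W)\le2$.

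(b) Write $q(X)=3-\ell(X)+\sum_{i\ne j}\lambda_ia_j$, with $i,j\in X$, and count each term.

(c) Three heavy items contribute 6. If there are one or two, the light items form an infeasible set. They contribute more than 4, and a heavy item adds 2. If there is none, let $\alpha\le\frac12$ be the largest weight in $X$. Then $W>1+\alpha$, so $\ell(X)\ge8(1-\alpha)W\ge8(1-\alpha^2)\ge6$. ∎

### The Factor Three.

**Lemma 2.2** *Let $C$ be admissible and $i\notin R\subseteq N$. There are at most $\max\{1,\,2a(R)/(1-a_i)\}$ feasible subsets of $R+i$ whose profits sum to at least $c(R+i)-c(R)$.*

**Proof.** Discard from $R$ the items in conflict with $i$. Start with the remaining items as singleton groups, or with one empty group if none remain. Merge two groups as long as their union weighs at most $1-a_i$. Suppose that $p\ge2$ groups are left. Any two of them weigh more than $1-a_i$, so $2a(R)>p(1-a_i)$. The required sets are obtained by adding $i$ to each group. ∎

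**Theorem 2.3** *If $C$ is admissible, then $c(X)\le z\,q(X)$ for every $X\subseteq N$. Consequently BQP together with (3) has gap at most 3.*

**Proof.** We use induction on $s=|X|$. For feasible $X$ the claim follows from Lemma 2.1(a). Let $W=a(X)>1$, and let $i$ be an item of largest weight in $X$.

*Case 1: $X-i$ is feasible.* Since $W-a_i>1-a_i$, Lemma 2.2 gives

$$c(X)\le z+z\,\frac{2(W-a_i)}{1-a_i}=z\Big(3+\frac{2}{1-a_i}(W-1)\Big).$$

It remains to check that $\lambda(X)\ge2/(1-a_i)$. For heavy $i$ the right hand side is $\lambda_i$. Otherwise it is at most 4, while $\lambda(X)=8W>8$.

*Case 2: $X$ consists of two heavy items $i,j$ and a feasible set $R$ of light items.* The pair $ij$ is a conflict and has no profit. Applying Lemma 2.2 to $i$ and to $j$ yields

$$c(X)\le z+z(1+\lambda_ia(R))+z(1+\lambda_ja(R)).$$

This is at most $zq(X)$, because $a(R)<W-1$.

*Case 3: neither case applies.* All sets $X-j$ are infeasible, so $s\ge3$, and $\ell(X)\ge6$ by Lemma 2.1(c). From (5), the induction hypothesis and Lemma 2.1(b) we obtain

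$$(s-2)c(X)\le\sum_{j\in X}c(X-j)\le z\sum_{j\in X}q(X-j)\le(s-2)\,z\,q(X).$$

Finally, taking convex combinations gives $\operatorname{tr}(CY)\le z\,(3+\sum_i\lambda_i\sigma_i(Y))$ for all $Y\in\mathrm{BQP}$. ∎

The proof also yields a repair procedure.

**Corollary 2.4** *Let $C$ be admissible. Given any $X\subseteq N$, one can compute in polynomial time a feasible subset of profit at least $c(X)/q(X)$. If $X$ maximizes $c/q$ over all subsets of $N$, this profit is at least $z/3$.*

**Proof.** Note that $q\ge1$ everywhere. A feasible $X$ is returned as it is. In Case 3 some $j$ satisfies $c(X-j)/q(X-j)\ge c(X)/q(X)$, and we delete it. In Cases 1 and 2 we constructed at most $q(X)$ feasible subsets of total profit at least $c(X)$, and we take the best of them. For the last claim, an optimal solution of (QK) has $c/q\ge z/3$. ∎

For light items, $q-3=8(h^2-h)$ with $h=1-a^tx$. Penalties of this shape were proposed in [10] as a heuristic for avoiding slack variables. Corollary 2.4 gives a guarantee for one of them, used as a denominator.

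**Example 2.5** *Take three items of weight $(1+\varepsilon)/3$, with $0<\varepsilon<1/9$, and give profit one to each pair. Then $z=1$. Give probability $1-9\varepsilon$ to $N$ and $3\varepsilon$ to each singleton. The resulting point of BQP satisfies (1) and (2) for all $i$ and has value $3-27\varepsilon$. Hence the worst case gap is exactly 3, both for (3) and for the $2n$ product inequalities.*

**Example 2.6** *Let $n\ge4$. Take one item of weight $1-\frac1{n-1}$ and $n-1$ items of weight $\frac1{n-1}$. Give profit one to the pairs containing the first item. There are no conflicts, $z=1$, and $a(N)<2$. The point of BQP with all entries $\frac14$ has value $(n-1)/4$. It satisfies $a^ty\le1$ and $a^tYa\le1$, the knapsack constraints of (SQK1) and (SQK2) in [7]. Inequality (1) for the first item bounds the value by 1.*

### Small Items.

The same cut becomes stronger when all weights are small.

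**Proposition 2.7** *If all $a_i\le\alpha<\frac12$, then BQP together with (3) has gap at most $\dfrac{4}{3(1-\alpha)(1-2\alpha)}$.*

**Proof.** Put $W=a(X)$, $p(X)=W^2-\sum_{i\in X}a_i^2$ and $p_0=(1-\alpha)(1-2\alpha)$. We claim that $c(X)\le z\,p(X)/p_0$ whenever $W>1-\alpha$. For feasible $X$ this follows from $p(X)\ge W(W-\alpha)\ge p_0$. For infeasible $X$, every $X-i$ weighs more than $1-\alpha$. The claim then follows by induction from (5), since $p$ is homogeneous of degree two.

Thus $c(X)\le z\max\{1,W^2\}/p_0$ for all $X$. Moreover,

$$\tfrac43\,(1+W(W-1))=1+\tfrac13(2W-1)^2=W^2+\tfrac13(W-2)^2\ge\max\{1,W^2\},$$

and (3) says that the mean of $W(W-1)$ is nonpositive. ∎

## 3 Semidefinite Relaxations

The inequalities (1) imply (3). We now prove an approximate converse. It applies, for instance, to the semidefinite relaxation with triangle inequalities. By Example 2.6 it fails for the diagonal and square representations.

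**Theorem 3.1** *Let $\mathcal R\supseteq\mathcal Q$ be a convex set of matrices with nonnegative entries that satisfy $Y-yy^t\succeq0$. For nonnegative $C$, the bound given by $\mathcal R$ and (3) is at most 9 times the bound given by $\mathcal R$ and all inequalities (1) and (2).*

**Proof.** Let $Y\in\mathcal R$ satisfy (3). Write $\sigma_i=\sigma_i(Y)$ and $w=a^ty$. Nonnegativity gives $\sigma_i\ge-(1-a_i)y_i$.

The number $\lambda_i-8a_i$ is zero for light items. For heavy items it is nonnegative, and $(\lambda_i-8a_i)(1-a_i)=2(2a_i-1)^2\le2a_i$. Hence (3) implies

$$8(a^tYa-w)=8\sum_ia_i\sigma_i\le-\sum_i(\lambda_i-8a_i)\sigma_i\le2w .$$

Since $w^2\le a^tYa$, we get $w\le\frac54$ and $a^tYa\le\frac{25}{16}$.

Let $u_i=\max\{\sigma_i,0\}$. By (3) and $\ell_i\le8a_i$,

$$\sum_i\lambda_iu_i\le\sum_i\lambda_i\max\{-\sigma_i,0\}\le\sum_i\ell_iy_i\le10 .$$

The Cauchy–Schwarz inequality gives $\sigma_i\le\sqrt{y_i\,a^tYa}-y_i\le\frac14a^tYa$, so $u_i\le\frac{25}{64}$.

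We remove the violations by adding masses $\mu_X$ on feasible sets. One unit of mass on $X$ lowers $u_i$ by $1-a(X)$ for each $i\in X$. Suppose that the items with $u_i>0$ weigh at least $\frac13$ in total. Among them choose a set $X$ that is either one item of weight at least $\frac13$, or a set of smaller items with $\frac13\le a(X)\le\frac23$. In both cases $\lambda(X)(1-a(X))\ge\frac{16}9$. Add mass to $X$ until one of its $u_i$ reaches zero, and repeat. The total mass used is at most $10\cdot\frac9{16}=\frac{45}8$.

The remaining items with $u_i>0$ weigh less than $\frac13$. Mass $\frac58$ on this set removes all remaining violations of (1). Finally, $Y$ violates (2) by at most $\frac54$, feasible sets satisfy (2), and $\emptyset$ has slack one. We therefore add mass $\frac54$ on $\emptyset$.

The total mass is below 8. The point $(Y+\sum\mu_Xxx^t)/(1+\sum\mu_X)$ lies in $\mathcal R$, satisfies (1) and (2), and has value at least $\operatorname{tr}(CY)/9$. ∎

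## 4 The Number of Cutting Planes

Example 2.5 is repaired by one further cut. We now give knapsacks for which no small family of cuts helps, whatever its coefficients. The bounds carry over to every generic relaxation containing BQP.

### A Family of Knapsacks.

The knapsack $K_M$ has three classes of $M$ items, so $n=3M$. In each class the items have *levels* $\delta=1,\dots,M$. Before scaling, an item weighs $2M+\delta$ and the capacity is $7M+1$. Any two items fit and no four do. Three items fit if and only if their levels sum to at most $M+1$.

A triple with one item from each class is *tight* if its levels sum to $M+1$. It is a *block* if they sum to $M+2$. There are $\beta=M(M+1)/2$ blocks, all infeasible. An item of level $\delta$ lies in $M+1-\delta$ blocks and in $M-\delta$ tight triples. A pair lies in at most one block and at most one tight triple, and every pair of a tight triple lies in a block.

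We represent a cut by its slack $f$, a polynomial of degree at most two that is nonnegative on feasible sets. We abbreviate $f(\{i\})$ by $f(i)$, and $P$ always denotes a pair. For a triple $T$,

$$f(T)=f(\emptyset)+\sum_{P\subset T}f(P)-\sum_{i\in T}f(i). \tag{6}$$

Masses $\mu_X\ge0$ define, after normalization, a point of BQP. This point satisfies the cut if and only if $\sum\mu_Xf(X)\ge0$.

Our masses will be supported on sets of at most three items. By (6) we may ignore cuts for which $\Phi=\sum_if(i)$ is zero.

For $\tau>0$ define $g(T)$ by the right hand side of (6), with $f(\emptyset)$ and $f(P)$ truncated from above at $3\tau$, and $f(i)$ truncated at $\tau$.

**Lemma 4.1** *For every block $B$ we have $|g(B)|\le12\tau$ and $g(B)\ge-\sum_{i\in B}f(i)$. If $f(i)\le\tau$ for all $i\in B$, then $f(B)\ge g(B)$. Moreover, $\sum_Bg(B)\ge-\Phi$, where the sum is over all blocks.*

**Proof.** Only the last claim needs an argument. Let $T$ be tight. If $f(\emptyset)$ or some $f(P)$ with $P\subset T$ is truncated, then $g(T)\ge3\tau-3\tau=0$. Otherwise $g(T)\ge f(T)\ge0$. In $\sum_Bg(B)-\sum_Tg(T)$, the terms of $\emptyset$ and of the pairs have nonnegative coefficients, and the term of each item has coefficient $-1$. ∎

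**Lemma 4.2** *Let $\xi_1,\dots,\xi_t$ be independent copies of a random variable $\xi$ with $|\xi|\le K$. Suppose that $t\,\mathbb E\max\{-\xi,0\}\le A$ and $t\,\mathbb E\xi\ge-u$, where $0<u\le A$. Then*

$$\Pr\Big[\sum_p\xi_p<-2u\Big]\le\exp\Big(-\frac{u^2}{6KA}\Big).$$

**Proof.** Put $v=t\,\mathbb E\xi+u\ge0$. The sum has variance at most $Kt\,\mathbb E|\xi|\le K(v+2A)$, and $|\xi-\mathbb E\xi|\le2K$. By Bernstein's inequality, the probability of falling $v+u$ below the mean is at most $e^{-\theta}$, where

$$\theta=\frac{(v+u)^2}{2K(v+2A)+\frac43K(v+u)}\ge\frac{(v+u)^2}{6K(v+A)}\ge\frac{u^2}{6KA}.\qquad∎$$

### Improving on the Factor Three.

**Theorem 4.3** *For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all large $M$. For $K_M$, the polytope BQP together with any $m\le\gamma n^{3/2}/(\ln n)^{5/2}$ cuts has gap at least $3-\varepsilon$.*

**Proof.** Fix a small $\eta>0$, depending on $\varepsilon$. Scale each cut so that

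$$\Phi+\frac1M\sum_Pf(P)=1 .$$

*Thresholds.* Put $\tau_0=\eta^3/(2000\ln M)$ and $\tau_k=2^{-k}\tau_0$. For a given cut let $H_k=\{i:f(i)>\tau_k\}$. Then $\sum_k\tau_k|H_k|\le2\Phi\le2$. Hence some $k<\lceil200/\eta\rceil$ satisfies $\tau_k|H_k|\le\eta/100$. For this cut we write $\tau=\tau_k$ and $H=H_k$. Note that $1/\tau=O_\eta(\ln M)$.

*Bad blocks.* Call a block $B$ *bad for $f$* if it meets $H$ and $f(B)<-\tau$. Fix $i\in H$. Write the bad blocks through $i$ as $B=\{i,j,l\}$, with $j$ and $l$ in fixed classes, and put $\psi(B)=f(\{i,l\})-f(l)$. Since $f(B)<0$, (6) gives $f(\{i,l\})\le\Phi\le1$. Thus $\psi(B)\in[-1,1]$.

Split $[-1,1]$ into at most $5/\tau$ intervals of length at most $\tau/2$. Consider two such blocks $B=\{i,j,l\}$ and $B'=\{i,j',l'\}$ with $\psi$ in the same interval, where $j$ has a lower level than $j'$. Then $\{i,j,l'\}$ is feasible, and (6) yields

$$f(\{j,l'\})=f(\{i,j,l'\})-f(B)+f(\{j,l\})+\psi(B)-\psi(B')\ge\tau/2 .$$

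If an interval contains $w$ blocks, it follows that $\binom w2\tau/2\le\sum_Pf(P)\le M$. Hence $w\le3\sqrt{M/\tau}$.

As $|H|\le1/\tau$, at most $15\sqrt M\,\tau^{-5/2}$ blocks are bad for $f$. For small $\gamma$, at most $\eta\beta$ blocks are therefore *bad*, meaning bad for some cut.

*The point.* Draw $t=\lfloor\eta M\rfloor$ blocks $B_1,\dots,B_t$ independently and uniformly. A sample that is not bad receives mass one. For a bad sample we instead add mass one to each of its three pairs and to $\emptyset$. We also add mass $\eta^2$ to every singleton and $\eta^2/M$ to every pair. These last masses total at most $8\eta^2M$, and they contribute exactly $\eta^2$ to each cut.

Fix a cut. Let $h(B)=-\tau$ if $B$ meets $H$, and $h(B)=g(B)$ otherwise. By (6), a bad sample contributes at least $\max\{f(B),0\}$ to the cut. Together with Lemma 4.1, this shows that every sample $B$ contributes at least $h(B)$.

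We have $|h|\le12\tau_0$ and $h(B)\ge-\sum_{i\in B}f(i)$. An item lies in a random block with probability at most $2/M$, so $t\,\mathbb E\max\{-h,0\}\le2\eta$. At most $M|H|$ blocks meet $H$. Hence, for $M\ge10/\eta$,

$$t\,\mathbb Eh\ge-\frac t\beta\,(1+13\tau M|H|)\ge-\frac{2\eta}M-0.26\,\eta^2\ge-\frac{\eta^2}2 .$$

By Lemma 4.2 the cut is violated with probability at most $\exp(-\eta^3/(576\tau_0))\le M^{-3}$. So all cuts hold with probability $1-o(1)$.

*The costs.* Call a sample *useful* if it is not bad and is disjoint from all other samples. A sample fails to be useful with probability at most $\eta+6t/M\le7\eta$. By Markov's inequality, there is an outcome in which all cuts hold and at most $14\eta t$ samples are not useful. For large $M$ its total mass is at most $(1+51\eta)t$.

Give profit one to the pairs inside useful samples. A feasible set has at most three items and is not a block, so $z=1$. Our point has value at least $3(1-14\eta)/(1+51\eta)$, which exceeds $3-\varepsilon$ for small $\eta$. ∎

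### Exponentially Many Cuts.

**Theorem 4.4** *For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all large $M$. For $K_M$, the polytope BQP together with any $m\le e^{\gamma\sqrt n}$ cuts has gap at least $\frac32-\varepsilon$. Moreover, for some cost matrix with negative diagonal, this relaxation has a positive value although $z=0$.*

**Proof.** Fix a small $\eta>0$. Scale each cut to $\Phi=1$ and take $\tau=1$, so that $f\ge g$ on all blocks. Draw $t=\lfloor\eta M^{3/2}\rfloor$ blocks independently and uniformly. Give mass one to each sample and mass $\eta t/M$ to each singleton.

For $M\ge4/\eta$, Lemma 4.2 applies to $g$ with $K=12$, $A=2t/M$ and $u=\eta t/(2M)$. A given cut is thus violated with probability at most $\exp(-\eta^2t/(576M))$. For small $\gamma$, all cuts hold with probability $1-o(1)$.

Let $G$ be the graph formed by the pairs of all samples. Call a sample *useful* if none of its pairs lies in another triangle of $G$. There are at most $3M$ candidates for such a triangle, and each needs two further specified blocks among the samples. So a sample fails to be useful with probability at most $3Mt^2/\beta^2\le12\eta^2$. Fix an outcome in which all cuts hold and at most $24\eta^2t$ samples are not useful.

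Give profit one to the pairs of useful samples. Every triangle of profitable pairs is a block, so $z\le2$. Our point has value at least $3(1-24\eta^2)/(1+3\eta)$, which proves the first claim.

Now charge $\frac23$ for each item. Then $z=0$. The value of our point drops by at most 2 and stays positive. ∎

In particular, the sign condition in Theorem 2.3 cannot be dropped.

## 5 Costs of Higher Degree

Fix $d\ge2$ and let $c(X)=\sum_{S\subseteq X,\ 1\le|S|\le d}c_S$. A conflict is now an infeasible set of at most $d$ items. Admissible costs are again nonnegative and zero on conflicts. We replace BQP by the multilinear polytope $\mathrm{MP}_d$, the convex hull of the vectors $(\prod_{i\in S}x_i)_{1\le|S|\le d}$ for $x\in\{0,1\}^n$. Cuts correspond to polynomials of degree at most $d$ that are nonnegative on feasible sets.

After a slight increase of the capacity, which preserves the feasible sets, we may assume that no set has weight exactly 1.

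### Construction of the Cut.

For a capacity $r>0$ let $q(X;r)$ be the polynomial (4) for the weights $a_i/r$, omitting items with $a_i\ge r$. Put $U_0=1$ and $V_2=(q-1)/2$. For $k\ge1$ and $k\ge3$, respectively, define

$$U_k(X;r)=\sum_{i}\frac{a_i}r\,U_{k-1}(X-i;r-a_i),\qquad V_k(X;r)=\sum_{i}\frac{a_i}r\,V_{k-1}(X-i;r-a_i).$$

Both sums run over $i\in X$ with $a_i<r$. As polynomials in $x$, $U_k$ is homogeneous of degree $k$ and $V_k$ has degree at most $k$. For equal weights, $U_2\le1$ is the upper bound constraint (18) of [7].

Lemma 2.1(a) and induction give

$$0\le V_k(X;r)\le1\qquad\text{if }a(X)<r. \tag{7}$$

Call $(X,r)$ a *$k$-cover* if $a(X)>r$, while every subset of $X$ with at most $k$ items weighs less than $r$. For $k\ge1$ and $i\in X$, the pair $(X-i,r-a_i)$ is then a $(k-1)$-cover.

**Lemma 5.1** *Let $(X,r)$ be a $k$-cover and $s=|X|$.*

(a) *If $k\ge1$, then $U_k(X;r)\ge U_{k-1}(X-i;r-a_i)\ge1$ for all $i\in X$.*

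(b) *If $k\ge2$, then $V_k(X;r)\ge U_k(X;r)$.*

(c) *If $k\ge2$ and $a(X-j)>r$ for all $j\in X$, then*
$$D_k(X;r):=\sum_{j\in X}V_k(X-j;r)-(s-k)V_k(X;r)\le-1 .$$

**Proof.** (a) For $k=1$ this says $a(X)/r\ge1$. Let $k\ge2$ and put $u=U_{k-1}(X-i;r-a_i)$. By induction $u\ge1$, and

$$U_k(X;r)\ge\frac{a_i}r\,u+\sum_{j\ne i}\frac{a_j}r\,U_{k-2}(X-i-j;r-a_i-a_j)=\frac{a_i}r\,u+\frac{r-a_i}r\,u=u .$$

(b) By the recursion it suffices to treat $k=2$, and we scale to $r=1$. With $W=a(X)>1$,

$$U_2-1=(W-1)\Big(1+\sum_{i\in X}\frac{a_i}{1-a_i}\Big),\qquad V_2-1=(W-1)\,\frac{\lambda(X)}2 .$$

The difference $\lambda_i/2-a_i/(1-a_i)$ equals 1 for a heavy item and is at least $2a_i$ for a light one. Its sum over $X$ is therefore at least 1.

(c) For $k=2$ scale to $r=1$. A 2-cover has at most one heavy item, so Lemma 2.1(b),(c) gives $D_2=(4-\ell(X))/2\le-1$. For $k\ge3$ the recursion yields

$$D_k(X;r)=\sum_{i\in X}\frac{a_i}r\,D_{k-1}(X-i;r-a_i).$$

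Each $(X-i,r-a_i)$ satisfies the hypothesis for $k-1$. Hence $D_k\le-a(X)/r\le-1$. ∎

**Lemma 5.2** *Let $(X,r)$ be a $k$-cover with $k\ge0$. Let $p$ be a multilinear polynomial of degree at most $k$ with nonnegative coefficients. Suppose that $p\le z$ on all subsets of $X$ of weight at most $r$. Then*

$$p(X)\le(k+1)\,z\,U_k(X;r).$$

*If $k\ge1$ and $a(X-i)\le r$ for some $i\in X$, then even $p(X)\le z\,(1+kU_k(X;r))$.*

**Proof.** We use induction on $k$ and then on $s=|X|$. For $k=0$ the polynomial is constant and the claim is clear.

Let $k\ge1$ and suppose that $a(X-i)\le r$. The polynomial $R\mapsto p(R+i)-p(R)$ on $X-i$ has degree at most $k-1$ and nonnegative coefficients. It is at most $z$ on sets of weight at most $r-a_i$. By induction and Lemma 5.1(a),

$$p(X)\le z+kz\,U_{k-1}(X-i;r-a_i)\le z\,(1+kU_k(X;r))\le(k+1)\,z\,U_k(X;r).$$

If there is no such $i$, every $(X-j,r)$ is a $k$-cover. Since $U_k$ is homogeneous, (5) gives

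$$(s-k)\,p(X)\le\sum_jp(X-j)\le(k+1)\,z\sum_jU_k(X-j;r)=(s-k)(k+1)\,z\,U_k(X;r).\qquad∎$$

**Theorem 5.3** *For every $d\ge2$ and every knapsack there is one cut, depending only on $d$, the weights and the capacity, with which $\mathrm{MP}_d$ has gap at most $d+1$.*

**Proof.** Put $q_d(X)=1+dV_d(X;1)$. We show by induction on $s=|X|$ that $c(X)\le zq_d(X)$ if $X$ contains no conflict. For feasible $X$ this follows from (7). Otherwise $(X,1)$ is a $d$-cover. If some $X-i$ is feasible, we apply the second part of Lemma 5.2 and Lemma 5.1(b). If none is, then (5) and Lemma 5.1(c) give

$$(s-d)\,c(X)\le z\sum_jq_d(X-j)\le z\big(s+d(s-d)V_d(X;1)-d\big)=(s-d)\,z\,q_d(X).$$

Let $\kappa(X)$ be the number of conflicts in $X$, a polynomial of degree at most $d$. Choose $L\ge0$ with $q_d(X)+L\ge(n+1)^d$ for all $X$. Every $c_S$ is at most $z$, so $c(X)\le(n+1)^dz$. Hence $c\le z(q_d+L\kappa)$ on all subsets of $N$. By (7) the inequality $q_d+L\kappa\le d+1$ is valid on feasible sets. Its linearization is the required cut. ∎

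### Optimality.

**Theorem 5.4** *For every $d\ge2$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. For all large multiples $n$ of $d+1$ there is a knapsack on $n$ items for which $\mathrm{MP}_d$, together with any $m\le\gamma n^{d-1}/\ln n$ cuts, has gap at least $d+1-\varepsilon$.*

**Proof.** Take $d+1$ classes of items with levels $\delta=1,\dots,M$ and weights $dM+\delta$. Let the capacity be $(d+1)dM+M+d-1$. Any $d$ items fit and no $d+2$ do. A set with one item from each class is *tight* if its levels sum to $M+d-1$, and a *block* if they sum to $M+d$. Tight sets are feasible and blocks are not. There are $\beta=\binom{M+d-1}d$ blocks, and the number of tight sets is smaller by at most $d\beta/M$.

For $|S|\le d$ let $\nu_S$ be the number of blocks containing $S$, minus the number of tight sets containing $S$, divided by $\beta$. Raising the level in a class missed by $S$ maps these tight sets injectively to these blocks. So $\nu_S\ge0$, and $\sum_S\nu_S\le2^{d+1}d/M$.

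The slack $f$ of a cut satisfies $f(T)=\sum_{S\subsetneq T}(-1)^{d-|S|}f(S)$ whenever $|T|=d+1$. Comparing blocks with tight sets gives, for a uniform block $B$,

$$\mathbb Ef(B)+\sum_S\nu_Sf(S)\ge0. \tag{8}$$

Put $F(B)=\sum_{S\subsetneq B}f(S)\ge|f(B)|$. Our masses will be supported on blocks and feasible sets, so we may ignore cuts with $\mathbb EF=0$. Scale the others to $\mathbb EF=1$. Fix a small $\eta>0$, and call a block *exceptional* if $F(B)>m/\eta$ for some cut. At most $\eta\beta$ blocks are exceptional.

Draw $t=\lfloor\eta M^{d-1}\rfloor$ blocks independently and uniformly. Give mass $1/t$ to each sample that is not exceptional, and mass $1/\beta$ to each exceptional block. Add the masses $\nu_S$. For every block, also add mass $\eta/\beta$ to each of its proper subsets. For large $M$ the total mass is at most $1+O_d(\eta)$.

Let $f'$ equal zero on exceptional blocks and $f$ on the other blocks. By (8), the slack of the cut under these masses is at least $\eta+\frac1t\sum_p\xi_p$, where $\xi_p=f'(B_p)-\mathbb Ef'$. Lemma 4.2 applies with $K=2m/\eta$, $A=t$ and $u=\eta t/2$. The cut therefore fails with probability at most $\exp(-\eta^3t/(48m))$, which is at most $M^{-d}$ for small $\gamma$. So all cuts hold with probability $1-o(1)$.

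Call a sample *useful* if it is not exceptional and shares fewer than $d-1$ items with every other sample. Any $d-1$ items lie in at most $M$ blocks, so a sample fails to be useful with probability $O_d(\eta)$. Fix an outcome in which all cuts hold and all but $O_d(\eta)t$ samples are useful.

Give profit one to the $d$-subsets of useful samples. Two profitable subsets of a feasible set would share $d-1$ items. They would then lie in the same block, and their union would be that block. Hence $z=1$, while our point has value at least $(d+1)(1-O_d(\eta))$. ∎

## 6 Conclusions

For admissible costs, the knapsack constraint can be added to the boolean quadric polytope by one inequality at the price of a factor 3. In the worst case, no family of linearly many cuts chosen in advance does better. The factor $d+1$ for degree $d$ continues the factor 2 of the linear knapsack relaxation.

Inequality (3) takes up a single row, as does the square representation of [7]. In semidefinite relaxations with nonnegative entries it stays within a constant factor of all product inequalities, which the square representation does not. We have not tested it computationally.

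We do not claim that the constants in Proposition 2.7 and Theorem 3.1 are sharp. The best gap attainable over BQP with polynomially many cuts lies between $3/2$ and 3, and its value remains open.
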